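\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\marg}{\operatorname{marg}_G}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\QBCE}{\mathrm{QBCE}}
\newcommand{\BCE}{\mathrm{BCE}}
\newcommand{\Surv}{\mathrm{Surv}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\Aux}{\mathsf{aux}}

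\begin{document}
\title[Side Games and Quantum Bayes Correlated Equilibrium]{Side Games and the Limits of Quantum Bayes Correlated Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sezer (2026) extends Bayes correlated equilibrium to quantum information structures. The extension is exact on classical structures, monotone under garbling, and computable by semidefinite programming. We show that, unlike the classical concept, it loses outcomes when the players also play a side game, on the same payoff state, whose payoffs are simply added. The outcomes that survive every side game are those of the classical structures, possibly infinite, from which the quantum one can be prepared. Every refinement that is exact on classical structures, is monotone under local garbling and loses no outcomes to side games has a non-semialgebraic outcome set, and no algorithm approximates its largest outcome probabilities within a constant error below $1/2$. Two players with one qubit each and separable states suffice. For full-rank states, non-semialgebraicity and undecidability of exact feasibility persist, but the surviving set can be approximated.
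\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Bayes correlated equilibria (BCE) of Bergemann and Morris~\cite{BM} describe what may happen in a game when the analyst knows only a lower bound on the players' information. Sezer~\cite{Sezer} carries the concept over to players whose information is a quantum system, and proves three facts about the resulting quantum Bayes correlated equilibria (QBCE). They have the same outcomes as BCE on classical structures. Garbling the information enlarges the outcome set. And that set is a projected spectrahedron, so that predictions can be computed by semidefinite programming.

BCE has a fourth property. Suppose that the players use their information in a second game, whose payoffs may depend on the same state but not on the actions in the first. Their total payoff is the sum of the two. Every BCE outcome of the first game extends to a BCE outcome of the pair, because the mediator can recommend an equilibrium of the \emph{side game} without telling anyone anything new. An analyst who models one interaction therefore need not list the others in which the players are engaged.

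This paper asks whether the quantum theory can be improved to have all four properties. QBCE itself lacks the fourth. We prove that no refinement of QBCE has all four, and that a refinement with the first, second and fourth is not computable even approximately.

\subsection{Why known undecidability results do not apply}

Sets of quantum correlations are known to be non-closed~\cite{Slofstra}, non-semialgebraic~\cite{GJL} and impossible to approximate~\cite{MIP}. Those results let the Hilbert spaces have arbitrary dimension; in a fixed dimension the sets are semialgebraic. Here the quantum states are part of the input, each player holds one qubit, and no state is entangled. The unbounded objects are the side games and the classical beliefs that they force the players to hold.

\subsection{The requirement and what it yields}

Call a solution concept \emph{admissible} if it refines QBCE, equals BCE on finite classical structures, is monotone under local garblings, and loses no outcome when a side game is added. We first identify the largest admissible concept. An outcome survives every side game exactly when the ensemble can be decomposed in such a way that obedience holds even if each player is told a classical description of their own reduced density operator. Equivalently, it is a BCE outcome of a classical structure, with possibly infinite signal spaces, from which the quantum structure can be prepared.

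The lower bounds come from this description. If the support of a two-qubit state lies in a rotated copy of the symmetric subspace, then in every decomposition the second player's reduced state is a fixed rotation of the first player's. Two commuting rotations place a copy of $\Z^2$ on the equator of the Bloch sphere, and obedience can impose any finite system of translation-invariant linear inequalities on the masses of its points. Such systems simulate counter machines. The runs that accept give finite classical structures, while the runs that reject rule out all surviving outcomes of a certain kind. The bounds therefore hold for every admissible concept, and not only for the largest.

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work and lists the results. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:side} introduces side games. Section~\ref{sec:char} characterizes the surviving outcomes. Section~\ref{sec:shift} gives the two-qubit construction, which Section~\ref{sec:undec} uses to prove undecidability. Section~\ref{sec:sharp} treats one player and full-rank states. Section~\ref{sec:example} computes a frontier with infinitely many corners.

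\section{Related work and contributions}\label{sec:related}

The closest work is Sezer's~\cite{Sezer}, whose definitions we adopt and which does not consider side games. The other relevant work falls into four groups.

\subsection{Review of the related literature}

\paragraph{Separate games played together.} The demand that a solution concept respect the decomposition of a game into separate parts appears in Mertens~\cite{Mertens}. Sandomirskiy, Sung, Tamuz and Wincelberg~\cite{SSTW} study it as \emph{bracketing}, using the additive composite that we use. Their games have complete information, and they ask that products of solutions be solutions. Our games share a state, and we ask only that each solution have some extension.

\paragraph{Quantum advice.} Auletta et al.~\cite{AFRSW} and Wang, Scarpa and Winter~\cite{WSW} study equilibria with a shared quantum state that is independent of the players' types. The latter show that separable states already give non-classical equilibria, by attaching a guessing game to a nonlocal game. Neither paper concerns a mediator who observes the state.

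\paragraph{Classical models of ensembles.} For one player, a classical structure that prepares an ensemble is a reverse test in the sense of Matsumoto~\cite{Matsumoto}. The one-player gap between QBCE and the surviving outcomes is an instance of the gap between the largest and smallest operator systems over a polyhedral cone~\cite{FNT}. Example~\ref{ex:bet} uses a noisy form of the ensemble from parity-oblivious multiplexing~\cite{Spekkens}.

\paragraph{Higher-order beliefs and computation.} Iterated scoring rules that elicit beliefs are used by Dekel, Fudenberg and Morris~\cite{DFM} and in~\cite{BM}. Our chains of types resemble Rubinstein's electronic mail game~\cite{Rubinstein}; here the chain is forced by finitely many two-qubit states. Bayes Nash equilibria can fail to exist on infinite type spaces~\cite{Simon}, and correlated solutions on such spaces are studied in~\cite{Stinchcombe}. We need only a solution that is belief invariant in the sense of~\cite{Forges}, and construct it directly. Narendran~\cite{Narendran} proves a related undecidability result for linear equations over polynomials with natural coefficients. Our unknowns are real-valued, and we reduce from Minsky's machines~\cite{Minsky}.

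\subsection{Summary of contributions}

\begin{enumerate}[leftmargin=1.8em]
\item \textbf{The surviving outcomes} (Theorem~\ref{thm:char}, Corollary~\ref{cor:largest}). For any number of players, they are the BCE outcomes of the Borel classical structures that prepare the quantum one. They form the largest admissible concept.
\item \textbf{No semidefinite representation} (Theorem~\ref{thm:corners}). In an explicit two-player, two-qubit instance with seven states and six actions each, no admissible concept has a semialgebraic outcome set. A larger instance has full-rank states.
\item \textbf{No algorithm} (Theorem~\ref{thm:undec}). For every admissible concept, two players and separable two-qubit states, the largest probability of a given state and action profile cannot be approximated within any constant below $1/2$. For full-rank states, exact feasibility is undecidable.
\item \textbf{The size of side games} (Corollary~\ref{cor:size}). The side game needed to overturn a prediction has no computable bound on its size.
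\item \textbf{Sharpness} (Propositions~\ref{prop:one} and~\ref{prop:approx}). With one player the surviving set is a projected spectrahedron. With full-rank states it can be approximated.
\end{enumerate}

\section{Classical and quantum preliminaries}\label{sec:prelim}

A \emph{basic game} $G=(\Omega,(A_i),(u_i),\psi)$ has finitely many players, states and actions, payoffs $u_i:A\times\Omega\to\R$, and a full-support prior $\psi$. An \emph{outcome} is a law $\nu$ on $\Omega\times A$ with marginal $\psi$. The loss from deviating to $a_i'$ is
\[
\partial_{a_i'}u_i(a,\omega):=u_i(a,\omega)-u_i(a_i',a_{-i},\omega).
\]

\begin{definition}[Classical structures and BCE]
A \emph{classical structure} $S$ consists of standard Borel signal spaces $T_i$ and laws $\pi(\cdot\mid\omega)$ on $T=\prod_iT_i$. It is \emph{finite} if $T$ is finite. The set $\BCE(G,S)$ consists of the laws of $(\omega,a)$ for random triples $(\omega,t,a)$ with $\omega\sim\psi$, $t\sim\pi(\cdot\mid\omega)$ and
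\[
\E\big[\partial_{a_i'}u_i(a,\omega)\mid t_i,a_i\big]\ge0\quad\text{almost surely, for all }i\text{ and }a_i'.
\]
\end{definition}

A \emph{quantum structure} $Q$ assigns to each state a density operator $\rho_\omega\in\Dop(\Hil)$ on a finite-dimensional space $\Hil=\bigotimes_i\Hil_i$. It is \emph{separable}, or of \emph{full rank}, if every $\rho_\omega$ is. A \emph{decision rule} is a family $\rho_\omega^a\succeq0$ with $\sum_a\rho_\omega^a=\rho_\omega$, and its outcome is $\nu(\omega,a)=\psi(\omega)\Tr\rho_\omega^a$. It is a QBCE if no player gains by measuring their system after hearing the recommendation. By~\cite[Thm.~6.2]{Sezer} this is equivalent to
\begin{equation}\label{eq:loewner}
\sum_{\omega,a_{-i}}\psi(\omega)\,\partial_{a_i'}u_i(a,\omega)\,\Tr_{-i}\rho_\omega^a\ \succeq\ 0\qquad\text{for all }i,a_i,a_i'.
\end{equation}
The set of QBCE outcomes is $\QBCE(G,Q)$.

A finite $S$ embeds as the structure $\iota(S)$ with $\rho_\omega=\sum_t\pi(t\mid\omega)\bigotimes_i\proj{t_i}$. A structure $Q'$ is a \emph{local garbling} of $Q$ if there are channels $\Lambda_i$ with $\rho'_\omega=(\bigotimes_i\Lambda_i)(\rho_\omega)$ for all $\omega$.

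\begin{theorem}[{\cite[Cor.~6.3, Thms.~7.1 and 9.4, Prop.~9.6]{Sezer}}]\label{thm:sezer}
The set $\QBCE(G,Q)$ is a compact convex projected spectrahedron. For finite $S$ we have $\QBCE(G,\iota(S))=\BCE(G,S)$. If $Q'$ is a local garbling of $Q$, then $\QBCE(G,Q)\subseteq\QBCE(G,Q')$.
\end{theorem}

Data are \emph{rational} if the payoffs, the prior, and the real and imaginary parts of all matrix entries are rational. We use three standard facts: first-order sentences over the real field are decidable~\cite{Tarski}; sets defined by first-order formulas are semialgebraic; and a semialgebraic function on an interval is differentiable outside a finite set~\cite{BCR}.

\begin{definition}[Preparation]\label{def:prep}
A classical structure $S$ \emph{prepares} $Q$ if there are Borel maps $\xi:\Omega\times T\to\Dop(\Hil)$ and $\tau_i:T_i\to\Dop(\Hil_i)$ such that, for all $\omega$ and $i$,
\[
\int\xi(\omega,t)\,\pi(dt\mid\omega)=\rho_\omega,\qquad \Tr_{-i}\xi(\omega,t)=\tau_i(t_i)\quad\pi(\cdot\mid\omega)\text{-almost surely}.
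\]
\end{definition}

Thus a player's signal determines their reduced state. The structure $S_{\mathrm{full}}$ that announces $\omega$ to everyone prepares every $Q$. The next lemma is Sezer's soundness argument, adapted to infinite signal spaces.

\begin{lemma}[Soundness of preparation]\label{lem:sound}
If $S$ prepares $Q$, then $\BCE(G,S)\subseteq\QBCE(G,Q)$ for every $G$.
\end{lemma}

\begin{proof}
Given an obedient triple, put $\rho_\omega^x:=\E[\1\{a=x\}\,\xi(\omega,t)\mid\omega]$ for $x\in A$. This is a decision rule with the same outcome. The left side of \eqref{eq:loewner} at the recommendation $x_i$ is
\[
\E\Big[\1\{a_i=x_i\}\ \E\big[\partial_{a_i'}u_i\mid t_i,a_i\big]\ \tau_i(t_i)\Big]\succeq0.\qedhere
\]
\end{proof}

\section{Side games}\label{sec:side}

\begin{definition}[Side games and surviving outcomes]
A \emph{side game} for $G$ is a basic game $H=(\Omega,(B_i),(v_i),\psi)$ with the same players, states and prior. The composite $G\oplus H$ has action sets $A_i\times B_i$ and payoffs $u_i(a,\omega)+v_i(b,\omega)$. Writing $\marg$ for the marginal on $\Omega\times A$, we set
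\[
\Surv(G,Q):=\bigcap_H\ \marg\QBCE(G\oplus H,Q).
\]
\end{definition}

Summing a QBCE of $G\oplus H\oplus H'$ over the recommendations in $H'$ gives a QBCE of $G\oplus H$: add up \eqref{eq:loewner} for the deviations that leave the action in $H'$ unchanged. So further side games can only remove outcomes. Classically they remove none.

\begin{lemma}[Classical outcomes extend]\label{lem:extend}
For every classical structure $S$ and every side game $H$,
$\BCE(G,S)\subseteq\marg\BCE(G\oplus H,S)$.
\end{lemma}

\begin{proof}
Let $z=(\omega,t,a)$ be an obedient triple with law $\mu$, and put $z_i:=(t_i,a_i)$. Choose successively finer finite partitions $\mathcal P_i^m$ of $T_i\times A_i$ that together generate its Borel sets. The game $H$, played when each $i$ observes the cell of $\mathcal P_i^m$ containing $z_i$, is finite and has a Bayes Nash equilibrium $\beta^m$. Put $\sigma^m(b\mid z):=\prod_i\beta_i^m(b_i\mid z_i)$.

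Along a subsequence, each $\sigma^m(b\mid\cdot)$ converges weakly in $L^2(\mu)$ to some $\sigma(b\mid\cdot)$. The limits are almost surely nonnegative and sum to one. Functions of $z_i$ form a weakly closed subspace, so $\sum_{b_{-i}}\sigma(b\mid z)$ depends only on $b_i$ and $z_i$. If $E$ is a union of cells of $\mathcal P_i^{m_0}$, then for all $m\ge m_0$ and all $b_i,b_i'$,
\[
\int\1_E(z_i)\sum_{b_{-i}}\sigma^m(b\mid z)\,\partial_{b_i'}v_i(b,\omega)\,d\mu\ \ge\ 0.
\]
This inequality passes to $\sigma$, and then to all Borel sets $E$ by the monotone class theorem.

Draw $b$ from $\sigma(\cdot\mid z)$. We have just shown that $\E[\partial_{b_i'}v_i\mid z_i,b_i]\ge0$. Also, $b_i$ is conditionally independent of $z$ given $z_i$, so $\E[\partial_{a_i'}u_i\mid z_i,b_i]=\E[\partial_{a_i'}u_i\mid z_i]\ge0$. The sum of the two inequalities is obedience in $G\oplus H$.
\end{proof}

The quantum statement fails for one qubit and a side game with two actions and arbitrarily small stakes. Let $X,Z$ be Pauli matrices.

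\begin{example}[A side bet]\label{ex:bet}
There is one player, $\Omega=\{\pm1\}^2$ has the uniform prior, and $\rho_\omega=\frac12I+\frac14(\omega_1Z+\omega_2X)$. In $G$ the player may pass, for payoff $0$, or take one of four bets with payoffs $\pm\omega_1-\frac12$ and $\pm\omega_2-\frac12$. In $H$ the player chooses $b\in\{\pm1\}$ and earns $\varepsilon b\omega_1$, where $\varepsilon>0$. Always passing is a QBCE outcome of $G$, but every QBCE of $G\oplus H$ takes a bet in $G$ with positive probability.
\end{example}

\begin{proof}
For the rule that always recommends passing, the operators in \eqref{eq:loewner} for the four bets are $\frac14(I\mp Z)$ and $\frac14(I\mp X)$. These are positive semidefinite.

Suppose a QBCE $\{\rho_\omega^b\}$ of $G\oplus H$ always passes. Put $W^b:=\frac14\sum_\omega\rho_\omega^b$ and $D^b:=\frac14\sum_\omega\omega_1\rho_\omega^b$. Obedience gives $\frac12W^b\pm D^b\succeq0$. Summed over $b$, these operators give $\frac14(I\pm Z)$, which have rank one. Hence
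\[
\tfrac12W^b+D^b=\alpha_b\proj0,\qquad\tfrac12W^b-D^b=\beta_b\proj1
\]
for some scalars $\alpha_b,\beta_b$. So $W^b$ commutes with $Z$, and by the same argument with $X$. It is therefore scalar, whence $\alpha_b=\beta_b$, $W^b=\alpha_bI$ and $D^b=\frac12\alpha_bZ$. Obedience in $H$ requires $bD^b\succeq0$, so $\alpha_b=0$ for both $b$. This contradicts $\sum_bW^b=\frac12I$.
\end{proof}

It is natural to respond by discarding such outcomes while keeping the other features of the theory.

\begin{definition}[Admissible concepts]\label{def:adm}
An assignment of a set of outcomes $\Gamma(G,Q)$ to each pair $(G,Q)$ is \emph{admissible} if:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\Gamma(G,Q)\subseteq\QBCE(G,Q)$;
\item $\Gamma(G,\iota(S))=\BCE(G,S)$ for every finite classical structure $S$;
\item $\Gamma(G,Q)\subseteq\Gamma(G,Q')$ whenever $Q'$ is a local garbling of $Q$;
\item $\Gamma(G,Q)\subseteq\marg\Gamma(G\oplus H,Q)$ for every side game $H$.
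\end{enumerate}
\end{definition}

We do not assume that the sets are closed or convex. QBCE satisfies (A1)--(A3) by Theorem~\ref{thm:sezer}, and Example~\ref{ex:bet} shows that it violates (A4).

\section{The characterization of surviving outcomes}\label{sec:char}

\begin{theorem}[Surviving outcomes are classical]\label{thm:char}
For every $G$, $Q$ and outcome $\nu$, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\nu\in\Surv(G,Q)$.
\item There is a random triple $(\omega,a,\xi)$ in $\Omega\times A\times\Dop(\Hil)$ with $(\omega,a)\sim\nu$ and $\E[\xi\mid\omega]=\rho_\omega$ such that, with $\xi_i:=\Tr_{-i}\xi$,
\begin{equation}\label{eq:told}
\E\big[\partial_{a_i'}u_i(a,\omega)\mid\xi_i,a_i\big]\ge0\quad\text{almost surely, for all }i\text{ and }a_i'.
\end{equation}
\item $\nu\in\BCE(G,S)$ for some classical structure $S$ that prepares $Q$.
\end{enumerate}
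\end{theorem}

\begin{proof}
For (b)$\Rightarrow$(c), take the signals $t_i:=\xi_i$ and prepare $\E[\xi\mid\omega,t]$, whose $i$th marginal is $t_i$. For (c)$\Rightarrow$(a), apply Lemma~\ref{lem:extend}, and then Lemma~\ref{lem:sound} to $G\oplus H$. It remains to prove (a)$\Rightarrow$(b). Below, $\|\cdot\|_2$ is the Euclidean or Hilbert--Schmidt norm, and $C,C'$ depend only on the spaces $\Hil_i$.

\emph{Step 1: a forecasting game.} Fix an integer $L\ge1$. For $\ell=1,\dots,L$ define recursively
\[
\Theta_i^\ell:=\Omega\times\prod_{j\ne i}\prod_{k<\ell}B_j^k,
\]
and let $B_i^\ell$ be a finite rational subset of the simplex $\Delta(\Theta_i^\ell)$ that comes within Euclidean distance $L^{-1}|\Theta_i^\ell|^{-1/2}$ of every point of the simplex. In the side game $H_L$, player $i$ chooses $b_i\in\prod_\ell B_i^\ell$ and earns
\[
v_i(b,\omega):=-\sum_{\ell=1}^L\big\|b_i^\ell-\delta_{\theta_i^\ell}\big\|_2^2,\qquad\theta_i^\ell:=(\omega,b_{-i}^{<\ell}),
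\]
where $\delta_\theta$ is the unit mass at $\theta$. Changing $b_i^\ell$ affects only the $\ell$th term of $v_i$.

By (a) there is a QBCE $\{\rho_\omega^{a,b}\}$ of $G\oplus H_L$ with marginal $\nu$. Let $(\omega,a,b)$ be distributed as its outcome, and put $R:=\rho_\omega^{a,b}/\Tr\rho_\omega^{a,b}$ and $R_i:=\Tr_{-i}R$. Then $\E[R\mid\omega]=\rho_\omega$. For deviations in one game at a time, \eqref{eq:loewner} reads
\begin{equation}\label{eq:two}
\E[\partial_{a_i'}u_i\cdot R_i\mid a_i,b_i]\succeq0,\qquad\E[\partial_{b_i'}v_i\cdot R_i\mid a_i,b_i]\succeq0.
\end{equation}

\emph{Step 2: a player's system adds little to the forecasts.} Fix $i$, $\ell$ and a value of $b_i^{\le\ell}$ of positive probability. For $\theta\in\Theta_i^\ell$ put
\[
W_\theta:=\E[\1\{\theta_i^\ell=\theta\}R_i\mid b_i^{\le\ell}],\qquad\tau_i^\ell:=\sum_\theta W_\theta=\E[R_i\mid b_i^{\le\ell}].
\]
Averaging the second part of \eqref{eq:two} over $a_i$ and $b_i^{>\ell}$ gives
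\[
\sum_\theta\big(\|c-\delta_\theta\|_2^2-\|b_i^\ell-\delta_\theta\|_2^2\big)W_\theta\succeq0\qquad\text{for all }c\in B_i^\ell.
\]
Let $w$ be a unit vector with $\bra w\tau_i^\ell\ket w>0$, and put $p(\theta):=\bra wW_\theta\ket w/\bra w\tau_i^\ell\ket w$. Since $\sum_\theta p(\theta)\|c-\delta_\theta\|_2^2=\|c-p\|_2^2+1-\|p\|_2^2$, the forecast $b_i^\ell$ is a point of $B_i^\ell$ nearest to $p$. By Cauchy--Schwarz, $\|b_i^\ell-p\|_1\le1/L$. Hence
\[
\sum_\theta\big|\bra w\big(W_\theta-b_i^\ell(\theta)\tau_i^\ell\big)\ket w\big|\le\bra w\tau_i^\ell\ket w/L,
\]
and this also holds, trivially, when $\bra w\tau_i^\ell\ket w=0$. Summing over an orthonormal basis gives $\sum_\theta|\Tr W_\theta-b_i^\ell(\theta)|\le1/L$. So for every unit vector $w$,
\[
\sum_\theta\big|\bra w\big(W_\theta-(\Tr W_\theta)\tau_i^\ell\big)\ket w\big|\le2/L.
\]
Apply this to a fixed finite set of unit vectors whose projectors span the Hermitian operators. By equivalence of norms, $\sum_\theta\|W_\theta-(\Tr W_\theta)\tau_i^\ell\|_2\le C/L$. Averaging over $b_i^{\le\ell}$ yields
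\begin{equation}\label{eq:indep}
\E\big\|\E[R_i\mid b_i^{\le\ell},\theta_i^\ell]-\tau_i^\ell\big\|_2\le C/L.
\end{equation}

\emph{Step 3: a level at which little is learned.} The martingale $M_\ell:=\E[R\mid\omega,b^{\le\ell}]$, $0\le\ell\le L$, has orthogonal increments and norm at most one. So some $\ell\ge1$ satisfies $\E\|M_\ell-M_{\ell-1}\|_2^2\le1/L$. Fix this $\ell$ and put $\xi:=M_{\ell-1}$. The pair $(b_i^{\le\ell},\theta_i^\ell)$ determines $(\omega,b^{\le\ell-1})$ and is determined by $(\omega,b^{\le\ell})$. Therefore
\[
\E[R\mid b_i^{\le\ell},\theta_i^\ell]-\xi=\E[M_\ell-M_{\ell-1}\mid b_i^{\le\ell},\theta_i^\ell],
\]
which has expected norm at most $L^{-1/2}$. Taking the partial trace and using \eqref{eq:indep}, we obtain $\E\|\xi_i-\tau_i^\ell\|_2\le C'L^{-1/2}$ for every $i$.

\emph{Step 4: the limit.} The trace of the first part of \eqref{eq:two} gives $\E[\partial_{a_i'}u_i\mid a_i,b_i]\ge0$, and $\tau_i^\ell$ is a function of $b_i$. So for each $x\in A_i$ and each nonnegative Lipschitz function $g$ on $\Dop(\Hil_i)$, we have $\E[\1\{a_i=x\}g(\tau_i^\ell)\partial_{a_i'}u_i]\ge0$. By Step 3,
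\[
\E\big[\1\{a_i=x\}\,g(\xi_i)\,\partial_{a_i'}u_i\big]\ge-2C'\|u_i\|_\infty\operatorname{Lip}(g)\,L^{-1/2}.
\]
For every $L$ we also have $(\omega,a)\sim\nu$ and $\E[\xi\mid\omega]=\rho_\omega$. The laws of $(\omega,a,\xi)$ live on a fixed compact space, so a subsequence converges weakly as $L\to\infty$. The limit keeps these two properties and satisfies the last inequality with right side zero. A finite signed measure on a compact metric space is nonnegative if it is nonnegative on all nonnegative Lipschitz functions. This proves \eqref{eq:told}.
\end{proof}

\begin{corollary}[The largest admissible concept]\label{cor:largest}
The concept $\Surv$ is admissible, and its values are nonempty, compact and convex. Every admissible $\Gamma$ satisfies $\Gamma(G,Q)\subseteq\Surv(G,Q)$. It also satisfies $\BCE(G,S)\subseteq\Gamma(G,Q)$ whenever $S$ is finite and $Q$ is a local garbling of $\iota(S)$.
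\end{corollary}

\begin{proof}
The trivial side game gives (A1). Theorem~\ref{thm:sezer}, applied to each $G\oplus H$, gives compactness, convexity and (A3), and with Lemma~\ref{lem:extend} it gives (A2). For (A4), choose $S$ as in Theorem~\ref{thm:char}(c), extend the outcome by Lemma~\ref{lem:extend}, and apply (c)$\Rightarrow$(a) to $G\oplus H$. The values are nonempty because $S_{\mathrm{full}}$ prepares $Q$ and each state has a Nash equilibrium. The upper bound on $\Gamma$ follows from (A4) and (A1), and the lower bound from (A2) and (A3).
\end{proof}

In \eqref{eq:told} a player distinguishes any two different reduced states, however close they are. A single qubit can therefore index infinitely many types. The next section uses this.

\section{Shift inequalities on two qubits}\label{sec:shift}

For $f:\Z^2\to[0,\infty)$ write $|f|:=\sum_hf(h)$, and let $f^{[g]}(h):=f(h-g)$ be its shift by $g\in\Z^2$.

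\begin{definition}[Systems]
A \emph{system} $\Sigma$ consists of a finite set $J$ of unknowns, some of them designated \emph{sources}, a finite set $F\subset J\times\Z^2$ containing $J\times\{0\}$, and a finite set $\mathcal C\subset\mathbb Q^F$. A \emph{solution} is a family of summable functions $f_j:\Z^2\to[0,\infty)$ such that the sources vanish off the origin and
\[
\sum_{(j,g)\in F}c(j,g)\,f_j^{[g]}\ge0\qquad\text{pointwise, for every }c\in\mathcal C.
\]
A solution is \emph{small} if every $f_j$ has finite support, with $|f_j|\le1$ for sources and $|f_j|\le\frac16$ otherwise.
\end{definition}

\subsection{States and challenges}

Put $\zeta_1:=(2+\mathrm i)/(2-\mathrm i)$ and $\zeta_2:=(3+2\mathrm i)/(3-2\mathrm i)$. For $h\in\Z^2$ let
\[
U_h:=\operatorname{diag}(1,\zeta_1^{h_1}\zeta_2^{h_2}),\qquad\phi_h:=U_h\proj+U_h^\dagger,\qquad\ket+:=\tfrac1{\sqrt2}(\ket0+\ket1).
\]
The $\phi_h$ are rational. They are distinct, because $2\pm\mathrm i$ and $3\pm2\mathrm i$ are pairwise non-associate Gaussian primes. Let $P$ be the projector onto the symmetric subspace of two qubits, and put
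\[
\sigma_g:=\tfrac13(I\otimes U_g)P(I\otimes U_g)^\dagger.
\]

\begin{lemma}\label{lem:states}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A state $\xi$ whose support lies in that of $\sigma_g$ satisfies $\xi_2=U_g\xi_1U_g^\dagger$.
\item If $f\ge0$ has finite support and $|f|\le\frac16$, then $\sigma_g-\sum_hf(h)\,\phi_h\otimes\phi_{h+g}$ is a finite nonnegative combination of product states.
\end{enumerate}
\end{lemma}

\begin{proof}
Conjugation by $I\otimes U_g^\dagger$ reduces both parts to $g=0$. A state on the symmetric subspace is invariant under the swap, so its marginals agree. This is (i).

For (ii), let $\eta$ run over the six pure states whose Bloch vectors are plus and minus the vectors of an orthonormal frame. Expanding in Pauli matrices gives
\[
\tfrac16\sum_\eta\eta\otimes\eta=\tfrac14\big(I+\tfrac13(X\otimes X+Y\otimes Y+Z\otimes Z)\big)=\sigma_0.
\]
The frame may contain the Bloch vector of any given $\phi_h$. So $\sigma_0$ and $\sigma_0-\frac16\phi_h\otimes\phi_h$ are finite nonnegative combinations of product states. The operator in (ii) is $(1-6|f|)\sigma_0+\sum_h6f(h)(\sigma_0-\frac16\phi_h\otimes\phi_h)$.
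\end{proof}

Our games have two players and two kinds of actions. The \emph{plain} actions $\In$, $\Out$ and, later, $\Aux$ are available to both players and always pay zero. For a plain action $o$ and a vector $c\in\mathbb Q^\Omega$, the \emph{$o$-challenge $c$} is an action that pays $-c(\omega)/\psi(\omega)$ if the opponent plays $o$, and zero otherwise.

Given a triple as in Theorem~\ref{thm:char}(b), define measures on $\Dop(\Hil_i)$ by
\[
\mu^o_{i,\omega}(E):=\Pr\big(a=(o,o),\ \xi_i\in E\mid\omega\big).
\]
If player $i$ has the $o$-challenge $c$, then integrating \eqref{eq:told} over the event $\{a_i=o,\ \xi_i\in E\}$ gives
\begin{equation}\label{eq:measure}
\sum_\omega c(\omega)\,\mu^o_{i,\omega}(E)\ge0\qquad\text{for every Borel set }E.
\end{equation}
In the other direction, consider a finite classical structure in which each signal is assigned a plain action, and the two players are always assigned the same one. Following the assignment is obedient provided that
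\begin{equation}\label{eq:finite}
\sum_\omega c(\omega)\Pr(t_i\mid\omega)\ge0
\end{equation}
whenever $t_i$ is assigned $o$ and $c$ is an $o$-challenge of player $i$. All other deviations pay zero.

\subsection{The encoding}

\begin{proposition}[Games encode systems]\label{prop:encode}
From a system $\Sigma$ and a rational full-support prior on $F$, one can compute a rational two-player game $G_\Sigma$ with state space $F$ and that prior, and a rational separable two-qubit structure $Q_\Sigma$, with the following properties. Let $x_j(\nu)$ be the conditional probability of $(\In,\In)$ in state $(j,0)$, and let $\Gamma$ be admissible.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every small solution there is $\nu\in\Gamma(G_\Sigma,Q_\Sigma)$ with $x_j(\nu)=|f_j|$ for all $j$.
\item For every $\nu\in\Gamma(G_\Sigma,Q_\Sigma)$ there is a solution such that the numbers $y_j:=x_j(\nu)-|f_j|$ are nonnegative, vanish for sources, and satisfy $\sum_{(j,g)\in F}c(j,g)y_j\ge0$ for all $c\in\mathcal C$.
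\end{enumerate}
\end{proposition}

\begin{proof}
Put $\rho_{(j,g)}:=\phi_0\otimes\phi_g$ if $j$ is a source, and $\rho_{(j,g)}:=\sigma_g$ otherwise. The plain actions are $\In$ and $\Out$. Player 1 has the $\In$-challenges $\pm(\delta_{(j,g)}-\delta_{(j,0)})$ for each $(j,g)\in F$ with $g\ne0$. Player 2 has the $\In$-challenges $c\in\mathcal C$.

(i) For $\omega=(j,g)$ we can write
\[
\rho_\omega=\sum_hf_j(h)\,\phi_h\otimes\phi_{h+g}+\sum_kp_{\omega k}\,\eta^1_{\omega k}\otimes\eta^2_{\omega k},
\]
with finite sums, weights $p_{\omega k}\ge0$ and qubit states $\eta^i_{\omega k}$. This is clear for sources and is Lemma~\ref{lem:states}(ii) otherwise. Define a finite structure $S$ as follows. In state $\omega$, with probability $f_j(h)$ the players receive the signals $h$ and $h+g$. With probability $p_{\omega k}$ both receive $(\omega,k)$. If player $i$ prepares $\phi_h$ on the signal $h$ and $\eta^i_{\omega k}$ on the signal $(\omega,k)$, the result is $Q_\Sigma$. So $Q_\Sigma$ is a local garbling of $\iota(S)$.

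Assign $\In$ to the signals in $\Z^2$ and $\Out$ to the others. At the signal $h$, the left side of \eqref{eq:finite} is $\pm(f_j(h)-f_j(h))=0$ for player 1, and $\sum_{(j,g)}c(j,g)f_j(h-g)\ge0$ for player 2. The outcome thus lies in $\BCE(G_\Sigma,S)$, and in $\Gamma(G_\Sigma,Q_\Sigma)$ by Corollary~\ref{cor:largest}.

(ii) By Corollary~\ref{cor:largest}, $\nu$ comes from a triple as in Theorem~\ref{thm:char}(b). A random positive operator is almost surely supported within the support of its mean. So in state $(j,g)$ we have $\xi_2=U_g\xi_1U_g^\dagger$, and also $\xi_1=\phi_0$ if $j$ is a source.

By \eqref{eq:measure} for player 1, the measure $\mu_j:=\mu^{\In}_{1,(j,g)}$ does not depend on $g$. Its total mass is $x_j(\nu)$. Put $f_j(h):=\mu_j(\{\phi_h\})$. Then $\mu^{\In}_{2,(j,g)}(\{\phi_h\})=f_j(h-g)$, so \eqref{eq:measure} for player 2 with $E=\{\phi_h\}$ shows that $(f_j)$ is a solution. Finally, let $E$ be the complement of $\{\phi_h:h\in\Z^2\}$. This set is invariant under conjugation by each $U_g$, so $\mu^{\In}_{2,(j,g)}(E)=\mu_j(E)=y_j$. One more use of \eqref{eq:measure} gives the claims on the $y_j$.
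\end{proof}

\subsection{Full-rank states}

The proof used the fact that the states have proper supports. For full-rank states the same restrictions can be enforced through obedience.

\begin{proposition}[Full-rank encoding]\label{prop:full}
From $\Sigma$ one can compute a rational two-player game $\hat G_\Sigma$, a rational separable two-qubit structure $\hat Q_\Sigma$ of full rank, and a rational affine subspace $\mathcal A$, such that both parts of Proposition~\ref{prop:encode} hold with $\Gamma(\hat G_\Sigma,\hat Q_\Sigma)\cap\mathcal A$ in place of $\Gamma(G_\Sigma,Q_\Sigma)$ and $12x_j$ in place of $x_j$.
\end{proposition}

\begin{proof}
Take the state space $F\cup\{\alpha,\alpha',\beta,\beta'\}$ with the uniform prior, and put
\begin{gather*}
\rho_{(j,g)}:=\tfrac12\sigma_g+\tfrac12\proj{01},\qquad\rho_{\alpha'}=\rho_{\beta'}:=\tfrac14I,\\
\rho_\alpha:=\tfrac18I+\tfrac12\proj{01},\qquad\rho_\beta:=\tfrac18I+\tfrac12\phi_0\otimes\phi_0.
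\end{gather*}
These states are separable. They have full rank, since the kernel of $\sigma_g$ is spanned by $(I\otimes U_g)(\ket{01}-\ket{10})$, which is not orthogonal to $\ket{01}$.

Keep the earlier challenges, with their vectors extended by zero, and add the plain action $\Aux$. Give both players the $\Aux$-challenge $2\delta_\alpha-\delta_{\alpha'}-\delta_\omega$ for each $\omega\in F$. Give player 1 the $\In$-challenge $2\delta_\beta-\delta_{\beta'}-\delta_{(j,0)}$ for each source $j$. Define $\mathcal A$ by requiring that $(\Aux,\Aux)$ have conditional probability $1$ in $\alpha$ and $\alpha'$ and $\frac12$ in each $\omega\in F$, and that $(\In,\In)$ have conditional probability $1$ in $\beta$ and $\beta'$.

(i) We use three new signals, always sent to both players together. On $\ast$ they prepare $\ket0$ and $\ket1$ respectively and play $\Aux$. On $\circ$ each prepares $\frac12I$ and plays $\Aux$. On $\bullet$ each prepares $\frac12I$ and plays $\In$.

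In state $(j,g)$, send $\ast$ with probability $\frac12$. Otherwise proceed as before, using the decomposition of $\sigma_g$ that Lemma~\ref{lem:states}(ii) gives for $f_j/6$. In $\alpha$ send $\ast$ or $\circ$ with equal probability, and in $\alpha'$ send $\circ$. In $\beta$ send both players the signal $0\in\Z^2$, or else $\bullet$, with equal probability, and in $\beta'$ send $\bullet$. The local preparations give $\hat Q_\Sigma$, and the outcome lies in $\mathcal A$ with $12x_j=|f_j|$.

The earlier challenges satisfy \eqref{eq:finite} as before. For the $\Aux$-challenges its left side is $\frac12$ at $\ast$ and $0$ at $\circ$. For the new $\In$-challenges it is $1-f_j(0)/12\ge0$ at the signal $0$, and $0$ at $\bullet$ and at every $h\ne0$. So the assignment is obedient, and Corollary~\ref{cor:largest} applies.

(ii) Take a triple as in Theorem~\ref{thm:char}(b) whose outcome lies in $\mathcal A$. For $\omega=(j,g)\in F$, \eqref{eq:measure} gives
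\[
0\le\mu^{\Aux}_{i,\omega}\le2\mu^{\Aux}_{i,\alpha}-\mu^{\Aux}_{i,\alpha'}.
\]
The right side is therefore a probability measure, with mean $\Tr_{-i}(2\rho_\alpha-\rho_{\alpha'})=\Tr_{-i}\proj{01}$. This mean is pure, so the measure is a point mass. Hence, in state $\omega$ and on the event $a=(\Aux,\Aux)$, the marginals of $\xi$ are $\proj0$ and $\proj1$, and $\xi=\proj{01}$. That event has conditional probability $\frac12$, so
\[
\E\big[\1\{a\ne(\Aux,\Aux)\}\,\xi\mid\omega\big]=\tfrac12\sigma_g.
\]
By Lemma~\ref{lem:states}(i), $\xi_2=U_g\xi_1U_g^\dagger$ on the event $a=(\In,\In)$. In the same way, for a source $j$ the measure $\mu^{\In}_{1,(j,0)}$ is dominated by $2\mu^{\In}_{1,\beta}-\mu^{\In}_{1,\beta'}$, which is the point mass at $\phi_0$. The last paragraph of the proof of Proposition~\ref{prop:encode} now applies, with $\mu_j$ multiplied by $12$.
\end{proof}

\section{The undecidability theorem}\label{sec:undec}

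A \emph{two-counter machine} is a finite directed multigraph with a start vertex $q_0$ and two sinks, $q_{\mathrm{acc}}$ and $q_{\mathrm{rej}}$. It keeps counters $m\in\mathbb N^2$, initially zero, and each edge $\gamma$ adds a vector $d_\gamma$ to them. Let $e_1,e_2$ be the unit vectors. Every vertex other than the sinks acts on one counter $r\in\{1,2\}$, in one of two ways. Either it has a single outgoing edge, with $d_\gamma=e_r$. Or it has a \emph{zero edge}, with $d_\gamma=0$, taken when $m_r=0$, and a \emph{decrement edge}, with $d_\gamma=-e_r$, taken when $m_r\ge1$.

These machines simulate Turing machines effectively~\cite{Minsky}, and there are recursively inseparable pairs of recursively enumerable sets~\cite{Kleene}. Hence:
\begin{quote}
$(\dagger)$ No algorithm halts on every two-counter machine, answers yes on those that reach $q_{\mathrm{acc}}$, and answers no on those that reach $q_{\mathrm{rej}}$.
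\end{quote}

\begin{lemma}[Systems simulate machines]\label{lem:machine}
From a two-counter machine one can compute a system with a single source $s$ such that, if the machine accepts, some small solution has $s=\delta_0$, and if it rejects, every solution has $s=0$.
\end{lemma}

\begin{proof}
The other unknowns are $k_0,k_1,k_2$ and one function $f_\gamma$ for each edge. The inequalities are
\begin{align}
&k_0\le\tfrac1{12}s+\tfrac14\big(k_0^{[e_1]}+k_0^{[e_2]}\big),\qquad k_r\le\tfrac1{12}s+\tfrac14k_r^{[e_{3-r}]}\quad(r=1,2),\label{eq:guard}\\
&f_\gamma\le k_r\ \text{ for a zero edge on counter }r,\qquad f_\gamma^{[d_\gamma]}\le k_0\ \text{ for a decrement edge},\label{eq:test}\\
&\sum_{\gamma\text{ leaving }q}f_\gamma\ \ge\ \tfrac1{16}\Big(\1\{q=q_0\}\,s+\sum_{\gamma\text{ entering }q}f_\gamma^{[d_\gamma]}\Big)\qquad(q\ne q_{\mathrm{acc}}).\label{eq:flow}
\end{align}
Put $K_0:=\mathbb N^2$ and $K_r:=\{m\in\mathbb N^2:m_r=0\}$ for $r=1,2$, and write $\|m\|:=m_1+m_2$. At time $t$, let $q_t$ be the vertex of the run, $m^t$ its counters, and $\gamma_t$ the edge it takes next. Note that $\|m^t\|\le t$.

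Suppose the machine accepts at time $\bar t$. Put
\[
s:=\delta_0,\qquad f_\gamma:=\sum_{t<\bar t,\ \gamma_t=\gamma}16^{-t-1}\delta_{m^t}.
\]
For $r=0,1,2$ put $k_r(m):=\frac1{12}4^{-\|m\|}$ if $m\in K_r$ and $\|m\|\le\bar t$, and $k_r(m):=0$ otherwise. Then \eqref{eq:flow} holds with equality. Inequality \eqref{eq:guard} holds at the origin because of the source term. At any other point of the support, one of the shifts on its right side is four times its left side. For $m\in\mathbb N^2$ we have
\[
f_\gamma(m)\le\sum_{t\ge\|m\|}16^{-t-1}=\tfrac1{15}16^{-\|m\|}\le\tfrac1{12}4^{-\|m\|}.
\]
The run takes a zero edge on counter $r$ only from a point of $K_r$, and a decrement edge only into a point of $K_0$ of smaller norm. So \eqref{eq:test} holds. Finally $|f_\gamma|\le\frac1{15}$ and $|k_r|\le\frac1{12}(\frac43)^2<\frac16$, so the solution is small.

Suppose the machine rejects, and take any solution. Let $\kappa$ be the mass of $k_r$ outside $K_r$. If $m\notin K_r$, then $s(m)=0$ and $m-e\notin K_r$ for each shift $e$ in the inequality for $k_r$. Summing that inequality over such $m$ gives $\kappa\le\kappa/2$. So $k_r$ is supported on $K_r$.

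Assume $s(0)>0$. We claim that the right side of \eqref{eq:flow} for $q=q_t$ is positive at $m^t$, throughout the run. This holds at $t=0$. If it holds at time $t$ and $q_t$ is not a sink, then some edge $\gamma$ leaving $q_t$ has $f_\gamma(m^t)>0$. By \eqref{eq:test}, $m^t_r=0$ if $\gamma$ is a zero edge on counter $r$, and $m^t_r\ge1$ if it is a decrement edge on that counter. So $\gamma=\gamma_t$, and the claim holds at $t+1$. At $q_{\mathrm{rej}}$ the left side of \eqref{eq:flow} is an empty sum, a contradiction.
\end{proof}

\begin{theorem}[No admissible concept is computable]\label{thm:undec}
Let $\Gamma$ be admissible. Let $(G,Q)$ range over rational two-player games and rational separable structures with one qubit per player.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Fix $\varepsilon\in(0,1)$. For a state $\omega^\ast$ and a profile $a^\ast$ put $\operatorname{val}:=\sup_{\nu\in\Gamma(G,Q)}\nu(\omega^\ast,a^\ast)$. No algorithm halts on every input $(G,Q,\omega^\ast,a^\ast)$, answers yes when $\operatorname{val}\ge1-\varepsilon$, and answers no when $\operatorname{val}=0$. In particular, $\operatorname{val}$ cannot be computed within any constant error below $\frac12$.
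\item Even for $Q$ of full rank, it is undecidable whether $\Gamma(G,Q)$ meets a given rational affine subspace.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a machine, let $\Sigma$ be the system of Lemma~\ref{lem:machine}.

For (i), apply Proposition~\ref{prop:encode} with $\omega^\ast:=(s,0)$, $a^\ast:=(\In,\In)$, and a prior that gives $\omega^\ast$ a fixed rational probability in $[1-\varepsilon,1)$. If the machine accepts, some $\nu\in\Gamma(G_\Sigma,Q_\Sigma)$ has $x_s(\nu)=1$, so $\operatorname{val}\ge1-\varepsilon$. If it rejects, every such $\nu$ has $x_s(\nu)=|s|=0$, so $\operatorname{val}=0$. An algorithm as described would contradict $(\dagger)$.

For (ii), use Proposition~\ref{prop:full} and the subspace $\mathcal A\cap\{12x_s=1\}$. The set $\Gamma(\hat G_\Sigma,\hat Q_\Sigma)$ meets it if the machine accepts and misses it if the machine rejects.
\end{proof}

The constant $\frac12$ is optimal, since always answering $\frac12$ attains it. The theorem also shows that checking side games up to some size cannot certify a prediction.

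\begin{corollary}[No computable bound on side games]\label{cor:size}
Consider the inputs of Theorem~\ref{thm:undec}(i) for which $\nu(\omega^\ast,a^\ast)=0$ for all $\nu\in\Surv(G,Q)$. Each has a side game $H$ such that every QBCE of $(G\oplus H,Q)$ gives $(\omega^\ast,a^\ast)$ probability less than $\frac12$. The least number of action profiles in such an $H$ is not bounded by any computable function of the input length.
\end{corollary}

\begin{proof}
The compact sets $\marg\QBCE(G\oplus H,Q)\cap\{\nu(\omega^\ast,a^\ast)\ge\frac12\}$ have empty intersection. So finitely many of them do, and the composite of the corresponding side games is as required.

For fixed action sets, the existence of real payoffs for such an $H$ is, by \eqref{eq:loewner}, a first-order sentence over the reals. Given a computable bound, we could therefore decide on every input whether such an $H$ exists within the bound. Apply this to the instances built above with $\Gamma=\Surv$ and $\varepsilon=\frac12$. Such an $H$ exists within the bound if the machine rejects, and none exists if it accepts. This contradicts $(\dagger)$.
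\end{proof}

\section{Where the obstruction disappears}\label{sec:sharp}

We now show that the lower bounds need two players, and that part (i) of Theorem~\ref{thm:undec} does not extend to full-rank states.

\begin{proposition}[One player]\label{prop:one}
With one player, $\Surv(G,Q)$ is a projected spectrahedron. If also $|\Omega|=2$, it equals $\QBCE(G,Q)$.
\end{proposition}

\begin{proof}
Let $C_a\subseteq\R^\Omega_+$ be the polyhedral cone of unnormalized beliefs at which $a$ is optimal, and choose one vector $p_{ak}$ on each of its extreme rays. We claim that $\nu$ survives if and only if there are operators $Y_{ak}\succeq0$ with
\[
\psi(\omega)\rho_\omega=\sum_{a,k}p_{ak}(\omega)Y_{ak},\qquad\nu(\omega,a)=\sum_kp_{ak}(\omega)\Tr Y_{ak}.
\]
Given such operators, send the signal $(a,k)$ with probability $p_{ak}(\omega)\Tr Y_{ak}/\psi(\omega)$, prepare $Y_{ak}/\Tr Y_{ak}$, and recommend $a$. This verifies Theorem~\ref{thm:char}(c). Conversely, for a triple as in (b), the posterior on $\Omega$ given $(a,\xi)$ lies in $C_a$. By triangulating $C_a$, write it as $\sum_k\lambda_kp_{ak}$ with measurable $\lambda_k\ge0$. Then $Y_{xk}:=\E[\1\{a=x\}\lambda_k\xi]$ satisfies both equations.

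If $|\Omega|=2$, the generators of each $C_a$ are linearly independent. For a QBCE, \eqref{eq:loewner} says that $(\psi(\omega)\bra w\rho_\omega^a\ket w)_\omega\in C_a$ for every vector $w$. The coordinates of this point in the generators are nonnegative and depend linearly on it. They therefore equal $\bra wY_{ak}\ket w$ for some $Y_{ak}\succeq0$. Then $\psi(\omega)\rho_\omega^a=\sum_kp_{ak}(\omega)Y_{ak}$, and the two equations follow.
\end{proof}

\begin{proposition}[Approximation at full rank]\label{prop:approx}
Let $Q$ have full rank, with any number of players. Then $\Surv(G,Q)$ is the closure of the union of the sets $\BCE(G,S)$ over the finite $S$ that prepare $Q$. For rational data, the maximum of a rational linear objective over $\Surv(G,Q)$ can be computed to any prescribed accuracy.
\end{proposition}

\begin{proof}
The closure lies in $\Surv(G,Q)$ by Theorem~\ref{thm:char} and compactness. Conversely, take a triple as in Theorem~\ref{thm:char}(b), with outcome $\nu$. Fix $\varepsilon\in(0,1)$, put $d_i:=\dim\Hil_i$, and choose $\lambda>0$ with $\rho_\omega\succeq\lambda I$ for all $\omega$. Round $\xi_i$ measurably to a state $t_i$ from a finite set, with error at most $\varepsilon/d_i$ in operator norm. Then $\eta_i:=I/d_i+\frac{1-\varepsilon}\varepsilon(t_i-\xi_i)$ is a state, and
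\[
\xi':=(1-\varepsilon)\xi+\varepsilon\bigotimes_i\eta_i
\]
has marginals $(1-\varepsilon)t_i+\varepsilon I/d_i$. Moreover $\kappa\,\E[\xi'\mid\omega]\preceq\rho_\omega$ for $\kappa:=(1+\varepsilon/\lambda)^{-1}$.

With probability $\kappa$, send the signals $t$, prepare $\E[\xi'\mid\omega,t]$, and recommend $a$. This is obedient because $t_i$ is a function of $\xi_i$. Otherwise announce $\omega$, prepare $(\rho_\omega-\kappa\E[\xi'\mid\omega])/(1-\kappa)$, and recommend a Nash equilibrium for that state. This finite structure prepares $Q$, and its outcome tends to $\nu$ as $\varepsilon\to0$.

For $m\ge|\Omega|$, let $\underline v_m$ be the supremum of the objective over BCE outcomes of structures with at most $m$ signals per player that prepare $Q$. Let $\overline v_m$ be its maximum over $\marg\QBCE(G\oplus H_1\oplus\dots\oplus H_m,Q)$, where the $H_L$ are the forecasting games of Section~\ref{sec:char}. By the first part, $\underline v_m$ increases to the desired maximum. The proof of (a)$\Rightarrow$(b) used only the games $H_L$, so by compactness $\overline v_m$ decreases to it. Both numbers have first-order definitions that can be written down from the input. We can therefore search for an $m$ at which they are close, and then approximate either one.
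\end{proof}

\section{Infinitely many corners: a worked example}\label{sec:example}

Undecidability leaves open the possibility that each outcome set has a semidefinite representation which no algorithm can find. A small example rules this out.

\subsection{The game}

Take the system with sources $s,s'$, further unknowns $p,q,r$, and inequalities
\begin{equation}\label{eq:example}
p\le\tfrac1{12}s+\tfrac12p^{[e_1]},\qquad q\le\tfrac1{12}s'+\tfrac14q^{[e_1]},\qquad r\le p,\qquad r\le q.
\end{equation}
Proposition~\ref{prop:encode}, with the uniform prior, turns it into a game with seven states:
\[
\begin{array}{c|ccc}
\omega&(s,0),\ (s',0)&(p,0),\ (q,0),\ (r,0)&(p,e_1),\ (q,e_1)\\\hline
\rho_\omega&\phi_0\otimes\phi_0&\sigma_0&\sigma_{e_1}
\end{array}
\]
Each player has six actions: $\In$, $\Out$ and four challenges.

\subsection{The frontier}

\begin{theorem}[No semialgebraic description]\label{thm:corners}
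Let $\Sigma$ be the system \eqref{eq:example} and let $\Gamma$ be admissible. For $x\in[0,1]$ put
\[
V(x):=\sup\big\{x_r(\nu):\ \nu\in\Gamma(G_\Sigma,Q_\Sigma),\ x_s(\nu)=x,\ x_{s'}(\nu)=1\big\}.
\]
Then
\begin{equation}\label{eq:V}
V(x)=\frac1{12}\sum_{m\ge0}\min\big(2^{-m}x,\ 4^{-m}\big).
\end{equation}
Neither $\Gamma(G_\Sigma,Q_\Sigma)$ nor its full-rank counterpart $\Gamma(\hat G_\Sigma,\hat Q_\Sigma)$ is semialgebraic. In particular, neither is a projected spectrahedron.
\end{theorem}

\begin{proof}
Put $\bar p:=\frac x{12}\sum_{m\ge0}2^{-m}\delta_{me_1}$ and $\bar q:=\frac1{12}\sum_{m\ge0}4^{-m}\delta_{me_1}$. The right side of \eqref{eq:V} is $|\min(\bar p,\bar q)|$.

For the upper bound, apply Proposition~\ref{prop:encode}(ii). It gives a solution with $s=x\delta_0$ and $s'=\delta_0$, and with $y_p\le y_p/2$ and $y_r\le y_p$. So $y_r=0$ and $x_r(\nu)=|r|$. Since $p$ and $q$ are bounded, iterating their inequalities gives $p\le\bar p$ and $q\le\bar q$. Hence $|r|\le|\min(\bar p,\bar q)|$.

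For the lower bound, let $p,q$ be the truncations of $\bar p,\bar q$ to $m\le M$, and put $r:=\min(p,q)$, $s:=x\delta_0$ and $s':=\delta_0$. This is a small solution. Apply Proposition~\ref{prop:encode}(i) and let $M\to\infty$.

On the interval $[2^{-k},2^{1-k}]$, for $k\ge1$, formula \eqref{eq:V} reads
\[
V(x)=\frac{1-2^{-k}}6\,x+\frac{4^{-k}}9.
\]
So $V$ has a corner at every $2^{-k}$ and is not semialgebraic. If $\Gamma(G_\Sigma,Q_\Sigma)$ were semialgebraic, then $V$ would be too, being defined from it by a first-order formula. By Proposition~\ref{prop:full}, the same argument recovers $V$ from $\Gamma(\hat G_\Sigma,\hat Q_\Sigma)\cap\mathcal A$.
\end{proof}

The example also shows that both infinite features of Theorem~\ref{thm:char} are needed. Finitely many side games cut out a semialgebraic set, so they never cut out $\Surv(G_\Sigma,Q_\Sigma)$. And $V(1)$ is attained in that compact set, but only with $r=\bar q$, which has infinite support. A finite structure that prepares $Q_\Sigma$ gives a triple in which $\xi_1$ takes finitely many values, so it cannot attain $V(1)$.

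\section{Concluding remarks}\label{sec:conclusion}

The semidefinite description of QBCE depends on the analyst's having listed every decision that the players face. If predictions must survive unlisted decisions, each player has to be treated as knowing their own reduced state. With two players, two qubits then give rise to type spaces that encode arbitrary computations.

None of (A2)--(A4) can be dropped from the lower bounds. Without (A4), QBCE itself is semidefinite representable. Without (A2), one may assign the polytope $\BCE(G,S_{\mathrm{full}})$ to every structure. Without (A3), one may assign $\BCE(G,S)$ to $\iota(S)$ and $\BCE(G,S_{\mathrm{full}})$ to every other structure. Lemmas~\ref{lem:sound} and~\ref{lem:extend} give (A1) and (A4) in the last two cases. We do not know whether (A1) can be dropped, that is, whether a computable concept based on a different notion of quantum obedience could satisfy (A2)--(A4).

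\end{document}
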